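# Hard Semidefinite Programs with Prescribed Constraint Matrices

Claude

*Autonomous unpublished manuscript*

**Key words:** semidefinite programming, strict complementarity, inertia, instance generation.

## Abstract

A semidefinite program (SDP) is called hard if it has optimal solutions with zero duality gap, but no strictly complementary pair. Existing generators of hard instances design the constraint matrices. We take the constraint map $\mathcal A$ as given and choose only the right-hand side and the objective.

We assume that no nonzero matrix in the range of $\mathcal A^*$ annihilates a nonzero matrix in the null space of $\mathcal A$. This holds for almost every map. Under this assumption we determine all ranks of maximal complementary pairs of hard instances, by one inertia condition on each of the two spaces. If both spaces have dimension at least two, the strict complementarity gaps that occur are exactly $0,1,\dots,n-1-\nu$. Here $n$ is the matrix order and $\nu\le n/2$ is an explicit inertia index. Each of these gaps occurs with Slater's condition on both sides. For almost every map we also determine the ranks that occur in hard instances with unique solutions.

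## 1 Introduction

Every solvable linear program has a strictly complementary optimal pair. For SDP this is true for generic data [1], but not for all data. The exceptions matter because local convergence proofs for interior-point methods often assume strict complementarity, e.g. [7].

We work with the pair

$$\text{(PSDP)}\qquad \min\{\langle C,X\rangle:\ \mathcal A(X)=b,\ X\succeq0\},$$

$$\text{(DSDP)}\qquad \max\{b^Ty:\ \mathcal A^*(y)+Z=C,\ Z\succeq0\}.$$

Here $\mathcal S^n$ is the space of real symmetric matrices with the trace inner product, and $\mathcal A:\mathcal S^n\to\mathbb R^m$ is linear and onto. Put

$$t(k)=k(k+1)/2,\qquad \mathcal L=\operatorname{range}\mathcal A^*,\qquad \mathcal L^\perp=\ker\mathcal A,\qquad \bar m=t(n)-m,$$

and assume $m,\bar m\ge1$. The numbers of positive and negative eigenvalues of $A$ are $n_+(A)$ and $n_-(A)$.

Wei and Wolkowicz [13, Theorem 2.4] generate instances with a specified strict complementarity gap. They fix the optimal pair first, and then build constraint matrices which force it to have maximal ranks. Mohammadisiahroudi, Fakhimi, Augustino and Terlaky [8] give further generators of this kind. The strongest result we know is due to Pataki [10]. His normal form characterizes when a given pair has maximal ranks, and his generators reach every hard instance up to reformulation, with or without Slater's condition.

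In all these generators $\mathcal A$ is an output. They do not tell us which ranks, or which gaps, are compatible with a given $\mathcal A$. For one particular map, that of the Max-Cut relaxation, de Carli Silva and Tunçel [4] study hard objectives, extending an example of Laurent and Poljak. We answer the question for an explicit open set of maps of full measure, for all $n$ and $m$.

### 1.1 Outline and Contributions

Section 2 contains the main result, Theorem 2.4. For *transversal* maps (Definition 2.2), it replaces the sufficient construction of [13] by a necessary and sufficient condition on $\mathcal A$ alone. The condition asks for one matrix in $\mathcal L$ and one in $\mathcal L^\perp$ with suitable inertia. These two matrices need not be related, whereas the primal and dual certificates in [10] must fit one common block structure.

Section 3 finds all gaps of a transversal map with $m,\bar m\ge2$, and realizes them with Slater's condition on both sides. Every such map admits every gap up to $\lceil n/2\rceil-1$, and this bound is sharp. Section 4 treats almost every map. It characterizes the ranks of hard instances with unique solutions, and it gives a finite bisection procedure when $m$ and $\bar m$ are large enough relative to the ranks.

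## 2 Generating Hard Instances for a Given Map

**Definition 2.1** *An instance $(\mathcal A,b,C)$ has* type $(r,s)$ *if both optima are attained and equal, and the largest ranks of optimal $X$ and $Z$ are $r$ and $s$. Its* strict complementarity gap *is $g=n-r-s$. It is* hard *if $g\ge1$.*

The feasible matrices $X$ and $Z$ are the positive semidefinite members of translates of $\mathcal L^\perp$ and $\mathcal L$. Exchanging these two spaces therefore exchanges the two programs. We refer to this as *symmetry*.

**Definition 2.2** *The map $\mathcal A$ is* transversal *if $AB\ne0$ for all nonzero $A\in\mathcal L$ and nonzero $B\in\mathcal L^\perp$.*

We use the following standard facts about semialgebraic sets [2, 11].

- They are finite unions of smooth semialgebraic manifolds, and their boundaries have empty interior.
- A semialgebraic family of nonempty sets has a semialgebraic selection, which is smooth off a set of smaller dimension.
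- A closed semialgebraic set of codimension at least two does not disconnect a connected manifold.
- For a semialgebraic map from a set of dimension $k$ to a manifold of dimension $l$, almost every fibre is empty or has dimension at most $k-l$.

The subspaces that violate Definition 2.2 are studied, over $\mathbb C$, in [5, 6]. The next fact is known from that work. We include the count because it is needed again in Section 4.

**Proposition 2.3** *The transversal maps form an open set of full measure.*

**Proof.** Openness follows from compactness of the unit spheres in $\mathcal L$ and $\mathcal L^\perp$. The pairs of symmetric matrices with $AB=0$ and $\operatorname{rank}B=k$ form a set of dimension
$$k(n-k)+t(k)+t(n-k)=t(n).$$
Up to scaling of $A$ and $B$, the dimension is $t(n)-2$. For nonzero orthogonal $A,B$, the subspaces with $A\in\mathcal L\subseteq B^\perp$ form a Grassmannian of dimension
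$$(m-1)(\bar m-1)=m\bar m-t(n)+1. \tag{2.1}$$
So the nontransversal $\mathcal L$ form a set of dimension at most $m\bar m-1$, in a Grassmannian of dimension $m\bar m$. ∎

**Theorem 2.4** *Let $r,s\ge0$ be integers with $g=n-r-s\ge1$. Consider the conditions*

- **(P)** *some nonzero $A\in\mathcal L$ has $n_-(A)\le s$ and $n_+(A)\le s+g$;*
- **(D)** *some nonzero $B\in\mathcal L^\perp$ has $n_-(B)\le r$ and $n_+(B)\le r+g$.*

*Then the following hold.*

1. *For any $\mathcal A$, if some instance $(\mathcal A,b,C)$ has type $(r,s)$, then $r,s\ge1$ and (P), (D) hold.*
2. *If $\mathcal A$ is transversal, $r,s\ge1$, and (P), (D) hold, then some instance $(\mathcal A,b,C)$ has type $(r,s)$. It can be chosen so that the primal solution is unique if $m>t(r)+rg$, and the dual solution is unique if $\bar m>t(s)+sg$.*

For subspaces $V,W$ of $\mathbb R^n$, we write $A_{VW}$ for the corresponding block of $A$, and $\mathcal S^V$ for the symmetric matrices with range in $V$.

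**Proof of part 1.** This is one step of facial reduction [3]. Let $X,Z$ be optimal with ranks $r,s$. Put $P=\operatorname{range}X$ and $U=\ker Z$, so that $P\subsetneq U$.

The affine space $X+(\mathcal L^\perp\cap\mathcal S^U)$ contains no matrix that is positive definite on $U$. By separation there is a nonzero $S\succeq0$ in $\mathcal S^U$ orthogonal to $X$ and to $\mathcal L^\perp\cap\mathcal S^U$. Thus $SP=0$, and $S=A_{UU}$ for some nonzero $A\in\mathcal L$. The form $A$ is nonnegative on $U$ and zero on $P$. Hence $n_-(A)\le s$ and $n_+(A)\le n-r=s+g$.

Suppose $r=0$. Then $b=0$, and $\mathcal L^\perp\cap\mathcal S^U$ contains no nonzero positive semidefinite matrix. So some $A'\in\mathcal L$ is positive definite on $U$. For small $\epsilon>0$, the matrix $Z+\epsilon A'\succ0$ is dual optimal, which contradicts $g\ge1$. Symmetry gives (D) and $s\ge1$. ∎

The rest of this section proves part 2. Throughout it, $\mathcal A$ is transversal and $r,g,s\ge1$. We set $d=t(r)+rg$ and $\bar d=t(s)+sg$, so that
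$$t(n)=d+\bar d+rs+t(g). \tag{2.2}$$

### 2.1 Flags and Certificates

Let $\mathcal F$ be the set of flags $f=(P,U)$ with $P\subset U\subset\mathbb R^n$, $\dim P=r$ and $\dim U=r+g$. It is a compact, connected, semialgebraic, real analytic manifold. The group $GL_n$ acts transitively by $Gf=(GP,GU)$. Put $N=U\cap P^\perp$ and $D=U^\perp$.

Let $X_f$ and $Z_f$ be the orthogonal projectors onto $P$ and $D$. As in [13], we plant this pair. The *instance of $f$* is given by
$$b=\mathcal A(X_f),\qquad C=Z_f.$$
The pair $X_f,Z_f$ is optimal for it. We must choose $f$ so that both ranks are maximal. Define
$$
\begin{aligned}
K(f)&=\{B\in\mathcal S^U: B_{NN}\succeq0\},\\
T(f)&=\{B\in\mathcal S^U:B_{NN}=0\},\\
\bar K(f)&=\{A\in\mathcal S^n:AP=0,\ A_{NN}\succeq0\}.
\end{aligned}
$$
Then $\dim T(f)=d$ and $T(f)^\perp=\{A:A_{PP}=0,\ A_{PN}=0\}$. By complementary slackness, all optimal $X,Z$ satisfy
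$$X-X_f\in\mathcal L^\perp\cap K(f),\qquad Z-Z_f\in\mathcal L\cap\bar K(f). \tag{2.3}$$
So the primal, respectively dual, solution is unique on
$$\mathcal O_P=\{f:\mathcal L^\perp\cap K(f)=0\},\qquad \mathcal O_D=\{f:\mathcal L\cap\bar K(f)=0\}.$$
These sets are open, because the cones have closed graphs.

Call $A\in\mathcal L\cap T(f)^\perp$ a *certificate* for $f$ if $A_{NN}\succ0$. This is the structure of the matrix $A_1$ in [13]. For $B\in\mathcal L^\perp\cap K(f)$ we then have $0=\langle A,B\rangle=\langle A_{NN},B_{NN}\rangle$, so $B_{NN}=0$. A certificate therefore gives
$$\mathcal L^\perp\cap K(f)=\mathcal L^\perp\cap T(f),\qquad \operatorname{range}X\subseteq P\ \text{ for every optimal }X. \tag{2.4}$$

**Lemma 2.5** *The map $\Phi(A,G)=G^TAG$ from $(\mathcal L\setminus\{0\})\times GL_n$ to $\mathcal S^n$ is a submersion. If (P) holds, then some flag has a certificate.*

**Proof.** By congruence it suffices to take $G=I$. The derivative is $(A',\xi)\mapsto A'+\xi^TA+A\xi$, and
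$$\langle \xi^TA+A\xi,B\rangle=2\operatorname{trace}(\xi BA). \tag{2.5}$$
A matrix $B$ orthogonal to the image lies in $\mathcal L^\perp$ and satisfies $BA=0$. Hence $B=0$, and $\Phi$ is a submersion. In particular, every symmetric matrix close to a nonzero member of $\mathcal L$ is congruent to a member of $\mathcal L$.

Let $A$ satisfy (P). It has at least $r+g$ nonnegative eigenvalues. By making some zero eigenvalues slightly positive if necessary, we may assume that $g\le n_+(A)\le g+s$ and $n_-(A)\le s$.

Let $N$ be spanned by $g$ orthonormal eigenvectors with positive eigenvalues. The space $N^\perp$ has dimension $r+s$, and on it $A$ has at most $s$ eigenvalues of each sign. So the form $A$ vanishes on some $r$-dimensional $P\subseteq N^\perp$. Then $A$ is a certificate for $(P,P+N)$. ∎

Let $\mathbb P(\mathcal L)$ be the projective space of $\mathcal L$, and put
$$\mathcal M=\{([A],f)\in\mathbb P(\mathcal L)\times\mathcal F:\ A\in T(f)^\perp\},\qquad \rho([A],f)=f.$$
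For fixed $f$, the preimage of $\mathcal M$ under the surjective submersion $(A,G)\mapsto([A],Gf)$ is $\Phi^{-1}(T(f)^\perp)$. By Lemma 2.5, $\mathcal M$ is a compact analytic submanifold of codimension $d$. The certificates determine an open subset of $\mathcal M$, which is nonempty under (P).

Write
$$E(f)=\mathcal L\cap T(f)^\perp,\qquad J(f)=\mathcal L^\perp\cap T(f).$$
The fibre of $\rho$ over $f$ is $\mathbb P(E(f))$. Since $J(f)^\perp=\mathcal L+T(f)^\perp$, we have
$$\dim J(f)=d-m+\dim E(f). \tag{2.6}$$

### 2.2 Normal Spaces

Each $\xi\in\mathbb R^{n\times n}$ defines a tangent vector $\xi\cdot f$ of $\mathcal F$, and every tangent vector arises in this way. For a submanifold $Y\subseteq\mathcal F$ and $f\in Y$, let
$$\mathcal N_f(Y)=\{W\in\mathbb R^{n\times n}:\ \operatorname{trace}(\xi W)=0\text{ whenever }\xi\cdot f\text{ is tangent to }Y\}.$$
The dimension of this space is the codimension of $Y$.

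The description of $\mathcal M$ above shows that $\xi\cdot f$ lies in the image of the derivative of $\rho$ at $([A],f)$ exactly when $\xi^TA+A\xi\in\mathcal L+T(f)^\perp$. By (2.5), this means
$$\operatorname{trace}(\xi BA)=0\quad\text{for all }B\in J(f). \tag{2.7}$$

The next lemma is a version of the classical envelope argument.

**Lemma 2.6** *Let $\Gamma:Y\to\mathcal L$ be smooth, with $\Gamma(f')P'=0$ for all $f'=(P',U')\in Y$. Let $f=(P,U)\in Y$ and $B\in\mathcal L^\perp$. Then $B\Gamma(f)\in\mathcal N_f(Y)$ in each of the following cases:*

1. *the form $B$ vanishes on $P^\perp$;*
2. *$B\in K(f)$, and $\Gamma(f')\in\bar K(f')$ for all $f'\in Y$.*

**Proof.** Let $\xi\cdot f$ be tangent to $Y$. Since $G\mapsto Gf$ is a submersion, there is a smooth curve with $G(0)=I$, $G'(0)=\xi$ and $G(\tau)f\in Y$. Put
$$S(\tau)=G(\tau)^T\,\Gamma(G(\tau)f)\,G(\tau),\qquad \varphi(\tau)=\langle B,S(\tau)\rangle.$$
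We have $\varphi(0)=0$ and $S(\tau)P=0$. In case 1, $\varphi$ is identically zero. In case 2, $S(\tau)\in\bar K(f)$, so $\varphi(\tau)=\langle B_{NN},S(\tau)_{NN}\rangle\ge0$.

In both cases $\varphi'(0)=0$. The derivative of $\Gamma$ lies in $\mathcal L$ and is orthogonal to $B$. So (2.5) gives $0=\varphi'(0)=2\operatorname{trace}(\xi B\Gamma(f))$. ∎

### 2.3 Few Constraints

The linear independence requirement in Step 4 of [13, Algorithm 2.3] can be written as
$$\{A'\in\mathcal L:A'P=0\}=0. \tag{2.8}$$
It implies $f\in\mathcal O_D$. For small $m$, we can obtain it by moving the flag and its certificate while $\mathcal A$ stays fixed.

**Lemma 2.7** *If $m\le d$, then (2.8) holds on an open dense subset of $\mathcal M$.*

**Proof.** The condition is open. Suppose it fails on a nonempty open set $O\subseteq\mathcal M$. After shrinking $O$, the map $\rho$ has constant rank there and is a submersion onto a semialgebraic submanifold $Y$. After shrinking again, there is a smooth selection $\Gamma:Y\to\mathcal L\setminus\{0\}$ with $\Gamma(f)P=0$ for every $f=(P,U)\in Y$.

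Fix $f\in Y$ and abbreviate $E=E(f)$, $J=J(f)$, $\Gamma=\Gamma(f)$. By (2.6), $J\ne0$. By (2.7),
$$\mathcal N_f(Y)=JA:=\{BA:B\in J\}$$
for all $A$ in a nonempty open subset of $E$. It follows that $\dim\mathcal N_f(Y)\le\dim J$. By linearity, it also follows that $JA\subseteq\mathcal N_f(Y)$ for all $A\in E$.

Let $J'\supseteq J$ consist of the members of $\mathcal L^\perp$ that vanish as forms on $P^\perp$. Lemma 2.6 gives $J'\Gamma\subseteq\mathcal N_f(Y)$. The map $B\mapsto B\Gamma$ is injective on $\mathcal L^\perp$, by transversality. Comparing dimensions, we get $J'=J$ and $\mathcal N_f(Y)=J\Gamma$. Thus
$$JA\subseteq J\Gamma\quad\text{for all }A\in E. \tag{2.9}$$

Taking orthogonal complements in $J'=J$ gives
$$T(f)^\perp\subseteq\mathcal L+\{S\in\mathcal S^n:SP=0\}.$$
The second summand lies in $T(f)^\perp$, and its members have zero $PD$ block. Therefore every $r\times s$ matrix is the block $A_{PD}$ of some $A\in E$.

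Members of $J$ map $P^\perp$ into $P$, and $\operatorname{range}\Gamma\subseteq P^\perp$. So every member of $J\Gamma$ has range in $P$. For $B\in J$ and $A\in E$, (2.9) now gives
$$0=(BA)_{ND}=B_{NP}A_{PD}.$$
Since $A_{PD}$ is arbitrary and $s\ge1$, we get $B_{NP}=0$. Hence $B\in\mathcal S^P$ and $B\Gamma=0$. As $J\ne0$, this contradicts transversality. ∎

### 2.4 Many Constraints

Condition (2.8) is impossible once $m>t(r)+r(n-r)$, so a different mechanism is needed. We first find flags that serve the two programs separately. We then show that one flag serves both.

**Lemma 2.8** *If $m>d$ and (P) holds, then $\mathcal O_P\ne\emptyset$.*

**Proof.** Every fibre of $\rho$ is a nonempty projective space, and so is connected. Since $\mathcal M$ is compact and $\mathcal F$ is connected, $\mathcal M$ is connected.

By Sard's theorem, some $f_0$ is a regular value of $\rho$. Its fibre has dimension $m-1-d$, so $J(f_0)=0$ by (2.6). With $\Pi$ denoting orthogonal projection in $\mathcal S^n$, the analytic function
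$$\delta(f)=\det\big(\Pi_{\mathcal L}+\Pi_{T(f)^\perp}\big)$$
vanishes exactly when $J(f)\neq0$. Thus $\delta\circ\rho$ is not identically zero on the connected analytic manifold $\mathcal M$. It cannot vanish on the whole open set of certificates. So some flag with a certificate has $J(f)=0$, and (2.4) places it in $\mathcal O_P$. ∎

**Lemma 2.9** *If $\mathcal O_P$ and $\mathcal O_D$ are nonempty, then the instance of some flag has unique primal and dual solutions.*

**Proof.** Let $\mathcal U_P\supseteq\mathcal O_P$ and $\mathcal U_D\supseteq\mathcal O_D$ be the semialgebraic sets of flags with a unique primal, respectively dual, solution. All optimal $X,Z$ satisfy $(Z-Z_f)(X-X_f)=0$. By transversality, $\mathcal U_P\cup\mathcal U_D=\mathcal F$. Suppose that the two sets are disjoint.

*Step 1: a separating hypersurface.* Both sets have interior points, so their common boundary $\Sigma$ disconnects $\mathcal F$. Hence $\Sigma$ has codimension one. By symmetry we may assume that $\Sigma\cap\mathcal U_D$ has codimension one.

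No point of $\Sigma$ lies in the open set $\mathcal O_D$. So there are a smooth hypersurface $H\subseteq\Sigma\cap\mathcal U_D$ and a smooth selection
$$0\ne\Gamma(f)\in\mathcal L\cap\bar K(f),\qquad f\in H.$$

*Step 2: the normal space of $H$ depends only on $U$.* Let $f=(P,U)\in H$. Since $f\notin\mathcal U_P$, there is an optimal $X\ne X_f$. Put
$$\Delta=X-X_f,\qquad W=\Delta\Gamma(f)=X\Gamma(f).$$
Transversality gives $W\ne0$. By (2.3) and Lemma 2.6, $W$ spans $\mathcal N_f(H)$.

We have $X\in\mathcal S^U$ and $\langle X,\Gamma(f)\rangle=\langle\Delta,\Gamma(f)\rangle=0$. The blocks $X_{UU}$ and $\Gamma(f)_{UU}$ are positive semidefinite, so their product is zero. Hence
$$\operatorname{range}W\subseteq U\subseteq\ker W.$$
If $\xi U\subseteq U$, then $(\xi W)^2=0$ and so $\operatorname{trace}(\xi W)=0$. Thus $\xi\cdot f$ is tangent to $H$.

These vectors form the tangent space of the fibre of $\pi:(P,U)\mapsto U$. The argument applies at every $f\in H$, so $\pi|_H$ has constant rank, one less than the dimension of the target Grassmannian. After shrinking, $H$ is an open subset of $\pi^{-1}(H')$ for a hypersurface $H'$ of that Grassmannian. Consequently $\mathcal N_{(P,U)}(H)$ depends only on $U$.

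*Step 3: moving $P$.* Fix $f\in H$, with $X$ and $\Delta$ as in Step 2. Let $V=\operatorname{range}(X+X_f)$. Then $P\subseteq V\subseteq U$ and $\operatorname{range}\Delta\subseteq V$. On $V\cap P^\perp$ the forms $\Delta$ and $X+X_f$ agree, so $\Delta$ is positive definite there.

Let $P'\subseteq V$ be any $r$-dimensional subspace close enough to $P$. Then $f'=(P',U)$ lies in $H$, and $\Delta$ is positive definite on $V\cap P'^\perp$. Hence $\Delta\in K(f')$. By Lemma 2.6 and Step 2,
$$\Delta\Gamma(f')=c\,\Delta\Gamma(f)$$
for some scalar $c$. Transversality gives $\Gamma(f')=c\,\Gamma(f)$, with $c\ne0$. Therefore $\Gamma(f)P'=0$.

Since $r\ge1$, the subspaces $P'$ together span $V$. So $\Gamma(f)\Delta=0$, which contradicts transversality. ∎

**Proof of Theorem 2.4, part 2.** Suppose $m\le d$. Lemmas 2.5 and 2.7 give a flag that has a certificate and satisfies (2.8). By (2.3) and (2.4), its instance has type $(r,s)$ and a unique dual solution. The case $\bar m\le\bar d$ is symmetric.

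Suppose $m>d$ and $\bar m>\bar d$. Lemma 2.8 and its symmetric version show that $\mathcal O_P$ and $\mathcal O_D$ are nonempty. Lemma 2.9 gives a flag for which $X_f,Z_f$ is the only optimal pair. ∎

**Remark 2.10** Transversality cannot be dropped from part 2. Let $\mathcal A(X)$ list the entries of the leading $k\times k$ block $X_{11}$, where $1\le k<n$. Both $\mathcal L$ and $\mathcal L^\perp$ contain rank-one matrices, so (P) and (D) hold for all $r,s,g\ge1$.

Yet no instance is hard. Take any feasible $X,Z$. A block triangular congruence that fixes $\mathcal L$ brings $Z$ to the form $\operatorname{diag}(Z_1,Z_2)$. In these coordinates, $\operatorname{diag}(X_{11},\Pi_{\ker Z_2})$ and $\operatorname{diag}(\Pi_{\ker X_{11}},Z_2)$ are feasible and strictly complementary.

## 3 The Range of Strict Complementarity Gaps

**Definition 3.1** *For a nonzero subspace $\mathcal W\subseteq\mathcal S^n$, let $\nu(\mathcal W)=\min\{n_-(A):0\ne A\in\mathcal W\}$. The* inertia index *of $\mathcal A$ is*
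$$\nu=\max\{\nu(\mathcal L),\nu(\mathcal L^\perp)\}.$$

Comparing $A$ with $-A$ shows that $\nu\le\lfloor n/2\rfloor$. The number $\nu(\mathcal L^\perp)$ is familiar from low-rank recovery. It exceeds $k$ exactly when every $X\succeq0$ of rank at most $k$ is the only positive semidefinite matrix with image $\mathcal A(X)$ [12].

To realize a given gap we need (P) and (D) for the same $r$. The following alternative, which holds for every $\mathcal A$, provides this.

**Lemma 3.2** *Let $a,s,g\ge1$ with $a+s+g=n-1$. Then $\mathcal L$ contains a nonzero matrix with $n_-\le s$ and $n_+\le s+g$, or $\mathcal L^\perp$ contains a nonzero matrix with $n_-\le a$ and $n_+\le a+g$.*

**Proof.** Suppose neither holds. Split $\mathbb R^n$ orthogonally into $P,N,D$ of dimensions $a,g+1,s$. Put
$$\mathcal L_1=\{A\in\mathcal L:A_{PP}=0,\ A_{PN}=0\},\qquad \mathcal L_2=\{B\in\mathcal L^\perp:B_{DD}=0,\ B_{DN}=0\}.$$
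Suppose $A\in\mathcal L_1$ has a singular positive semidefinite block $A_{NN}$. Then the form $A$ is nonnegative on $P+N$ and zero on a subspace of dimension $a+1$. So $n_-(A)\le s$ and $n_+(A)\le s+g$, which forces $A=0$. The same reasoning applies to $\mathcal L_2$. Thus:

$(*)$ *No nonzero member of $\mathcal L_1$ or $\mathcal L_2$ has a singular positive semidefinite $NN$ block.*

If no member of $\mathcal L_1$ has a positive definite $NN$ block, separation gives a nonzero $S\succeq0$ in $\mathcal S^N\cap\mathcal L_1^\perp$. Changing only its $PP$, $PN$ and $NP$ blocks produces a member of $\mathcal L^\perp$. This matrix lies in $\mathcal L_2$, and its $NN$ block is positive definite by $(*)$. By symmetry, we may therefore assume that some $A\in\mathcal L_1$ has $A_{NN}\succ0$.

For any $A'\in\mathcal L_1$, a suitable $A'-\lambda A$ has a singular positive semidefinite $NN$ block. So $\dim\mathcal L_1=1$ by $(*)$.

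Forms that vanish on $P^\perp$ have $n_\pm\le a$, so $\mathcal L^\perp$ contains no nonzero one. This gives $m\ge t(a)+a(g+1+s)$. Hence
$$1=\dim\mathcal L_1\ge m-t(a)-a(g+1)\ge as.$$
It follows that $a=s=1$ and $m=n$. But then
$$\dim\mathcal L_2\ge t(n)-n-(n-1)=t(n-2)=\dim\mathcal S^N.$$
So the map $B\mapsto B_{NN}$ on $\mathcal L_2$ has a nonzero kernel or is onto. Since $\dim N\ge2$, both cases contradict $(*)$. ∎

**Theorem 3.3** *Let $\mathcal A$ be transversal, with $m,\bar m\ge2$. The gaps of the instances $(\mathcal A,b,C)$ are exactly*
$$0,1,\dots,n-1-\nu.$$
*Each of them occurs in an instance where both programs satisfy Slater's condition.*

**Proof.** By separation, one of $\mathcal L,\mathcal L^\perp$ contains a nonzero positive semidefinite matrix. By the submersion property in Lemma 2.5, the same space contains a positive definite matrix. By symmetry, assume that this space is $\mathcal L^\perp$. Then $\nu=\nu(\mathcal L)\ge1$, and every feasible primal program is strictly feasible.

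If $g\ge1$ occurs, Theorem 2.4 gives $r\ge1$ and $s\ge\nu$. So $g\le n-1-\nu$. The data $b=0$, $C=I$ give gap zero with both Slater conditions.

Now fix $1\le g\le n-1-\nu$. For $1\le r\le n-g-1$, write $(\mathrm P_r)$ and $(\mathrm D_r)$ for the two conditions with $s=n-g-r$. We have three facts.

- $(\mathrm P_1)$ holds, by taking a member of $\mathcal L$ with $n_-=\nu$.
- $(\mathrm D_{n-g-1})$ holds. Indeed $\bar m\ge2$, so $\mathcal L^\perp$ contains a nonzero singular positive semidefinite matrix.
- For $r\ge2$, at least one of $(\mathrm P_r)$ and $(\mathrm D_{r-1})$ holds, by Lemma 3.2 with $a=r-1$.

Take the least $r$ for which $(\mathrm D_r)$ holds. Then $(\mathrm P_r)$ holds too. The proof of Theorem 2.4 gives a flag $f$ whose instance has type $(r,s)$.

It remains to secure dual strict feasibility. If it fails, separation gives
$$0\ne B\succeq0,\qquad B\in\mathcal L^\perp,\qquad\langle B,Z_f\rangle=0. \tag{3.1}$$
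Then $X_f+B$ is optimal, so $\operatorname{range}B\subseteq P$. If $r\ge2$, this $B$ satisfies $(\mathrm D_{r-1})$, contrary to the choice of $r$. If $r=1$ and $m>d$, it contradicts primal uniqueness.

Finally let $r=1$ and $m\le d$. Here $P=\mathbb Rx$, the flag has a certificate $A$, and (2.8) holds. Choose $A'\in\mathcal L$ independent of $A$. By (2.8), the vectors $Ax$ and $A'x$ are independent. So there are points $x'$ arbitrarily close to $x$ with
$$x'^TAx'=0,\qquad x'^TA'x'\ne0.$$
Let $N'$ be the orthogonal projection of $N$ onto $\{x',Ax'\}^\perp$. The vectors $x$ and $Ax$ are nonzero, orthogonal to each other, and orthogonal to $N$. Hence $N'\to N$ as $x'\to x$.

For $x'$ close to $x$, the flag $(\mathbb Rx',\mathbb Rx'+N')$ therefore has the certificate $A$ and satisfies (2.8). Its instance still has type $(1,s)$. Since $x'x'^T\notin\mathcal L^\perp$, (3.1) is impossible for this flag. ∎

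**Corollary 3.4** *Every transversal map with $m,\bar m\ge2$ admits every gap $0\le g\le\lceil n/2\rceil-1$, with both Slater conditions. For each $n\ge3$, a nonempty open set of maps with $m=2$ admits no larger gap.*

**Proof.** The first claim follows from $\nu\le\lfloor n/2\rfloor$. For $n=2k$, let $\mathcal L$ be spanned by
$$A_1=\begin{bmatrix}I_k&0\\0&-I_k\end{bmatrix},\qquad A_2=\begin{bmatrix}0&I_k\\I_k&0\end{bmatrix}.$$
For $n=2k+1$, append a diagonal entry $1$ to $A_1$ and $0$ to $A_2$.

Every nonzero member of $\mathcal L$ has at least $k$ negative eigenvalues, so $\nu=k$. For even $n$, every nonzero member is invertible. For odd $n$, the only nontrivial kernel is $\mathbb Re_n$, and $e_ne_n^T\notin\mathcal L^\perp$. So the map is transversal. Transversality and the equality $\nu=k$ both persist under small perturbations, and Theorem 3.3 applies. ∎

At the other extreme, $\nu=1$ in Theorem 3.3 gives gap $n-2$, with $r=s=1$. If $m,\bar m>n$, then (2.8) and its symmetric version both fail for such an instance. It is therefore beyond the construction of [13], whether that is applied to the primal or to the dual.

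## 4 Generic Maps

### 4.1 Unique Solutions

Unique solutions satisfy the rank bounds $t(r)\le m$ and $t(s)\le\bar m$ of Pataki [9]; see also [1]. For hard instances these bounds become strict. For almost every map, they are the only further obstruction.

**Theorem 4.1** *For almost every $\mathcal A$, the following holds for all $r,s\ge1$ with $r+s<n$. Some instance $(\mathcal A,b,C)$ of type $(r,s)$ has unique primal and dual solutions if and only if*
$$\text{(P) and (D) hold},\qquad t(r)<m,\qquad t(s)<\bar m.$$
*Such an instance satisfies both Slater conditions.*

**Proof.** Let the primal solution be unique, with range $P$. Then $\mathcal L^\perp\cap\mathcal S^P=0$, so $A\mapsto A_{PP}$ maps $\mathcal L$ onto $\mathcal S^P$. The nonzero matrix found in the proof of Theorem 2.4, part 1, lies in its kernel. Hence $m>t(r)$. Uniqueness also excludes a matrix as in (3.1), so the dual is strictly feasible. Symmetry and Theorem 2.4 now give necessity and the last claim.

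For sufficiency, we may assume that $\mathcal A$ is transversal. By Theorem 2.4 and symmetry, only the case $t(r)<m\le d$ remains. Let $\mathcal L$ vary, and put $e=\dim\mathcal F+m-1-d$. This is the dimension of $\mathcal M$ for a transversal map, whenever $\mathcal M\neq\emptyset$. The triples $(\mathcal L,[A],f)$ with $0\ne A\in\mathcal L\cap T(f)^\perp$ form a set of dimension
$$\dim\mathcal F+(t(n)-d-1)+(m-1)\bar m=m\bar m+e.$$

Fix $([A],f)$. Since $m-1\ge t(r)$, the subspaces $\mathcal L\ni A$ that do not project onto $\mathcal S^P$ form a proper algebraic subset of the Grassmannian of subspaces containing $A$. So the triples with $\mathcal L^\perp\cap\mathcal S^P\ne0$ form a set of dimension less than $m\bar m+e$. For almost every $\mathcal L$, the corresponding subset of $\mathcal M$ is therefore nowhere dense.

By Lemmas 2.5 and 2.7, we can choose a certificate outside this subset for which (2.8) holds. The dual solution is then unique. By (2.4), every optimal $X$ satisfies $X-X_f\in\mathcal L^\perp\cap\mathcal S^P=0$. There are finitely many pairs $(r,s)$, so one null set of maps covers them all. ∎

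### 4.2 Finding the Flag by Bisection

Lemma 2.9 is an existence statement. For almost every map, a suitable flag can be found by bisection.

Let $G\in\mathbb R^{n\times(r+g)}$ have full column rank. Write $f(G)$ for the flag spanned by its first $r$ columns and by all its columns. Membership in $\mathcal O_P$ or $\mathcal O_D$ is a homogeneous semidefinite feasibility question, which we assume is answered exactly.

**Algorithm 4.2** *Constructing $b$ and $C$ for a given $\mathcal A$*

1. Given: $G_0,G_1$ with $f(G_0)\in\mathcal O_P$ and $f(G_1)\in\mathcal O_D$.
2. If $f(G_0)$ or $f(G_1)$ lies in $\mathcal O_P\cap\mathcal O_D$, return its instance.
3. Put $G=(G_0+G_1)/2$. If $f(G)\in\mathcal O_P$, replace $G_0$ by $G$. Otherwise replace $G_1$ by $G$. Go to step 2.

**Theorem 4.3** *For almost every $\mathcal A$, the following holds. Let $r,s,g\ge1$ satisfy $r+s+g=n$, (P), (D), $m>d$ and $\bar m>\bar d$. Then the admissible inputs $G_0$ and $G_1$ form nonempty open sets. For every admissible $G_0$ and almost every admissible $G_1$, Algorithm 4.2 stops after finitely many steps. Its output has type $(r,s)$ and unique primal and dual solutions.*

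**Proof.** The first claim follows from Proposition 2.3, Lemma 2.8 and symmetry.

Fix $f$. An orthogonal pair $(A,B)\in\bar K(f)\times K(f)$ satisfies $A_{NN}B_{NN}=0$. By the count in Proposition 2.3 and by (2.2), such pairs form a set of dimension at most
$$d+\bar d+t(g)=t(n)-rs.$$
Remove the two scalings and apply (2.1). The subspaces $\mathcal L$ for which $f\notin\mathcal O_P\cup\mathcal O_D$ then form a set of codimension at least $rs+1$. Consequently, for almost every $\mathcal L$, the set $\mathcal F\setminus(\mathcal O_P\cup\mathcal O_D)$ has codimension at least $rs+1\ge2$.

The map $G\mapsto f(G)$ is a submersion, and the rank-deficient matrices have codimension $s+1\ge2$. So the matrices that do not define a flag in $\mathcal O_P\cup\mathcal O_D$ form a set of codimension at least two. The lines joining $G_0$ to this set cover a null set. For almost every $G_1$, the whole segment from $G_0$ to $G_1$ thus defines flags in $\mathcal O_P\cup\mathcal O_D$, and step 3 preserves the conditions of step 1.

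If the algorithm never stopped, both endpoints would converge to one point of the segment. Its flag lies in one of the two open sets, say $\mathcal O_P$. Then eventually $f(G_1)\in\mathcal O_P\cap\mathcal O_D$, a contradiction. The claim about the output follows from (2.3). ∎

## 5 Conclusion

Large strict complementarity gaps do not require specially designed constraint matrices. For a transversal map, two separate inertia conditions determine all types of hard instances. When $m,\bar m\ge2$, the largest gap is $n-1-\nu\ge\lceil n/2\rceil-1$, and every gap up to it occurs with both programs strictly feasible.

Structured maps, such as the Max-Cut map for $n\ge3$, can fail to be transversal. For them we have proved only the necessity of the inertia conditions. We give no complexity bound for computing $\nu$, for finding the starting flags, or for Algorithm 4.2.
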